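\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{natbib}
\usepackage{sectsty}
\sectionfont{\normalfont\scshape\centering}
\subsectionfont{\centering}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathscr{P}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\pf}[1]{\medskip\noindent\underline{\it Proof of #1.}\ }

\title{Consideration sets across all representations\\ of a choice model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Carpentiere and Petralia represent twelve bounded rationality properties of finite choice as models of limited consideration. We study all such representations at once, assuming that preferences are linear orders and that every menu is observed. Every property has a largest representing family of filters. For each of the twelve (with any capacity fixed), membership in this family can be tested in time polynomial in the number of menus. Exactly three of the twelve can be represented by a family of attention filters, and exactly four never reveal that an item is ignored. For list rationality the model alone nearly identifies consideration: for a typical list-rational choice on $n$ items, the largest consideration set in any representation has $\log^* n+O(1)$ items.
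\end{abstract}

\section*{Introduction}

A decision maker (DM) with limited consideration applies a filter to each menu, and picks the best item that passes through it. A family of filters represents a model of choice if it explains the choices of that model and no others. \citet[Theorem~1]{CP23} state that twelve known models have such a representation. For several of them, they then use the chosen representation to infer consideration from data. A model may have many representations, however, and two experimenters who agree on both the data and the model may disagree on what the DM considered.

We describe all representations, and ask which inferences they support. Preferences are linear orders unless we say otherwise. Theorem~\ref{T:all} extends the existence result from twelve properties to all of them, and shows that there is always a largest representing family. This step is elementary, so the substance lies in what that family contains. We axiomatize it for rationalizability and for the four Weak WARP models, and we give a polynomial test for each of the twelve, with any capacity held fixed.

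We then settle two questions for all twelve properties. Theorem~\ref{T:attention} finds those with a representation in which an item whose removal changes the choice is always considered. They are rationalizability, limited attention, and shortlisting. Theorem~\ref{T:ignored} finds those for which some data force an item to be ignored in every representation.

Finally, Theorem~\ref{T:list} obtains unique consideration sets without assuming that consideration is minimal. For almost every list-rational choice on a large set of $n$ items, all representations agree on the menus that avoid $O(\log n)$ exceptional items. Over all menus, the size of the largest possible consideration set differs from the iterated logarithm $\log^* n$ by an amount that is bounded in probability. This result also holds when preferences are only asymmetric.

\textit{Related literature.--} The closest works are \citet{CP23} and its sequel \citet{CP25}, which recasts several models as special cases of the limited attention of \citet{MNO12}. \citet{GPW23} give an earlier equivalence of this type. \citet{Tyson13} and \citet{FN24} also treat a two-stage model as a family of filters, and ask what a given family implies. The latter authors record the familiar device of filtering out everything but the chosen item, which is all that our existence proof needs. Identification within a fixed family is studied by \citet{MNO12}, \citet{DH15}, and \citet{Horan16}, and computationally by \citet{AG26}. Here the behavior is fixed and the family varies.

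Our largest family consists of the filters that satisfy a property however their ties are broken. \citet{BIK25} use the same idea to define path independence for correspondences in matching. Multivalued versions of Weak WARP appear in \citet{GA15}. Our tests combine known revealed relations with the dynamic programming over subsets of \citet{HK62}.

Section~\ref{S:pre} fixes notation, and Section~\ref{S:lc} describes all representations of a property. Section~\ref{S:id} examines what they reveal. Section~\ref{S:unique} is devoted to list rationality. Proofs are collected in the Appendix.

\section{Preliminaries}\label{S:pre}

Let $X$ be a set of $n\geq1$ items, whose nonempty subsets are called \textsl{menus}. A \textsl{choice} $c$ selects an item $c(A)\in A$ from every menu $A$. A \textsl{filter} $\Gamma$ selects a nonempty \textsl{consideration set} $\Gamma(A)\subseteq A$. We drop braces, as in $c(xy)$ and $A\setminus x$. A \textsl{preference} is a strict linear order $\rhd$ on $X$. By ``a preference $x,y,\dots$'' we mean one that ranks $x$ first and $y$ second. The set of $\succ$-undominated items of $A$ is $\max(A,\succ)$. An \textsl{acyclic} relation has no cycle of any length.

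Given $c$, we say that $x$ \textsl{beats} $y\neq x$ if $c(xy)=x$. A triple is \textsl{cyclic} if each of its members beats exactly one other. An item $x\in A$ \textsl{causes a switch} at $A$ if $x\neq c(A)\neq c(A\setminus x)$. We use three axioms on choices, in which $x\ne y$.
\begin{description}
\item[Weak WARP:] if $x,y\in A\subseteq B$ and $c(xy)=c(B)=x$, then $c(A)\neq y$.
\item[Expansion:] if $c(A)=c(B)=x$, then $c(A\cup B)=x$.
\item[Single Reversal:] if $x,y\in A\cap B$ and $x$ causes a switch at $A$, then $y$ does not cause a switch at $B$.
\end{description}
A filter satisfies \textsl{Axiom $\alpha$} if $\Gamma(B)\cap A\subseteq\Gamma(A)$ whenever $A\subseteq B$. It is an \textsl{attention filter} if $\Gamma(A\setminus x)=\Gamma(A)$ whenever $x\notin\Gamma(A)$.

\section{Limited consideration}\label{S:lc}

A \textsl{property} is a class of choices on finite sets that is invariant under relabeling.

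\begin{definition}\label{D:rep}
A filter $\Gamma$ \textsl{explains} $c$ if there is a preference $\rhd$ such that $c(A)=\max(\Gamma(A),\rhd)$ for all menus $A$. A family of filters \textsl{represents} a property $\PP$ if the choices explained by its members are exactly those in $\PP$. If such a family exists, $\PP$ is a \textsl{model of limited consideration}. A filter is \textsl{admissible} for $\PP$ if it explains only choices in $\PP$. We write $\FF_\PP$ for the family of admissible filters.
\end{definition}

This follows \citet[Definition~5]{CP23}, with one difference. Their general definition allows any asymmetric relation that leaves a unique undominated item in each $\Gamma(A)$. We call this the \textsl{asymmetric convention}. Like their four equivalence results, and like \citet{FN24}, we work with linear orders. Allowing all acyclic relations would change nothing, since one can pass to a linear extension. Theorems~\ref{T:all}(a) and~\ref{T:list} are proved under both conventions.

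We keep the numbering of the twelve properties in \citet{CP23}, and group those that coincide.
\begin{description}
\item[i)] \textsl{Rationalizability}: $c$ is explained by $\Gamma(A)=A$. Equivalently, $c$ satisfies Axiom~$\alpha$.
\item[ii), iv), viii), xii)] \textsl{Categorize-then-choose}, \textsl{basic rationalization}, \textsl{overwhelming choice}, and \textsl{limited consideration with a capacity}. As in that list, each stands for the class of choices satisfying Weak WARP.\footnote{If overwhelming choice is instead defined by a linear preference and a filter satisfying Axiom~$\alpha$, it is property v), and our results on v) apply.}
\item[iii)] \textsl{Limited attention}: $c$ is explained by an attention filter.
\item[v)] \textsl{Ordered rationalization} \citep{CFS13}: $c$ is explained by a filter satisfying Axiom~$\alpha$.
\item[vi)] \textsl{List rationality} \citep{Yildiz16}: there is a list of the items such that $c(A)=c(\{c(A\setminus y),y\})$ whenever $|A|\geq2$ and $y$ is the last item of $A$. Thus the DM scans the menu and replaces her current item whenever the next one beats it.
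\item[vii)] \textsl{Shortlisting}: $c$ is explained by $\Gamma(A)=\max(A,\succ)$ for a strict partial order $\succ$.
\item[ix)] \textsl{Shortlisting with capacity $k$} \citep{GO21}: $c$ is explained by a filter with $\Gamma(A)=A$ for $|A|\leq k$, and with $\Gamma(A)=\max(A,\succ)$ and $|\Gamma(A)|\leq k$ otherwise, where $\succ$ is asymmetric. Throughout, $k\geq2$ is fixed; the case $k=1$ is i).
\item[x), xi)] \textsl{Endogenous reference} \citep{KMS21} and \textsl{general temptation}. In the first, items are linearly ordered by conspicuity, and $c(A)$ maximizes a linear order that depends only on the most conspicuous item of $A$. Those authors show that this is equivalent to Single Reversal. The second is the same class of choices \citep[Lemma~4]{CP23}.
\end{description}

\begin{theorem}\label{T:all}
\leavevmode
\begin{enumerate}[\rm(a)]
\item Every property $\PP$ is a model of limited consideration. A family represents $\PP$ if and only if it is contained in $\FF_\PP$ and explains every choice in $\PP$. In particular, $\FF_\PP$ is the largest representation of $\PP$.
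\item A filter is admissible for {\rm i)} if and only if $\Gamma(A)=\Gamma(B)\cap A$ whenever $A\subseteq B$ and $\Gamma(B)\cap A\neq\varnothing$. It is admissible for {\rm ii), iv), viii), xii)} if and only if, for all distinct $x,y\in A\subseteq B$,
\begin{equation}\label{W}\tag{W}
x\in\Gamma(xy)\cap\Gamma(B)\ \text{ and }\ y\in\Gamma(A)
\quad\Longrightarrow\quad
x\in\Gamma(A)\ \text{ and }\ y\in\Gamma(xy)\cup\Gamma(B).
\end{equation}
\item For each of {\rm i)--xii)}, with $k$ fixed in {\rm ix)}, admissibility of a given filter can be decided in time polynomial in the number of menus.
\end{enumerate}
\end{theorem}

The first condition in (b) is the choice axiom of \citet{Arrow59}. Part (c) cannot be obtained by trying every preference, because $n!$ exceeds every polynomial in $2^n$.

\section{Identification of consideration sets}\label{S:id}

By Theorem~\ref{T:all}(a), an inference from $c$ is valid in every representation exactly when it holds for every admissible filter that explains $c$.

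\subsection{Items that are considered}

The filter $\Gamma(A)=\{c(A)\}$ is admissible whenever $c\in\PP$. To conclude that an unchosen item was considered, the experimenter must therefore commit to a smaller family. The usual evidence of consideration is a switch, and the next lemma says what this inference requires.

\begin{lemma}\label{L:switch}
A filter $\Gamma$ is an attention filter if and only if, in every choice explained by $\Gamma$, each item that causes a switch at a menu $A$ belongs to $\Gamma(A)$.
\end{lemma}

\begin{theorem}\label{T:attention}
Among {\rm i)--xii)}, the properties represented by some family of attention filters are exactly {\rm i), iii)}, and {\rm vii)}.
\end{theorem}

The notable cases are vi), x), and xi), because each of their choices is a choice with limited attention. \citet{CP23} treat them through conditions that involve the filter and the preference jointly.\footnote{We do not use their Theorem~2, which equates vi) with competitive limited attention. As printed in that version, its conditions force rationalizability. Let $x=c(A)$ and $y\in A\setminus x$. Their conditions (a) and (b) allow us to delete all items above $x$ other than $y$, and all items below both $x$ and $y$, without changing the choice. Then either only $x,y$ remain or their condition (c) applies, so $x$ beats $y$.} Theorem~\ref{T:attention} shows that no conditions on the attention filter alone can represent these properties. The failure occurs already on four items.

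\subsection{Items that are ignored}

Inattention can sometimes be inferred without any commitment to a family.

\begin{lemma}\label{L:triple}
Let $\Gamma$ be admissible for {\rm vi)} or {\rm vii)}, and suppose it explains $c$, possibly through an asymmetric relation. If $\{u,v,w\}$ is cyclic and $c(uvw)=w$, then $\Gamma(uv)=\{c(uv)\}$.
\end{lemma}

\begin{theorem}\label{T:ignored}
\leavevmode
\begin{enumerate}[\rm(a)]
\item Let $\PP$ be {\rm i), iii), x)}, or {\rm xi)}. For every $c\in\PP$ and every menu $A$, some admissible filter explains $c$ and has $\Gamma(A)=A$.
\item Let $\PP$ be any of the other eight properties. There are $c\in\PP$, a menu $A$, and $x\in A$ such that $x\notin\Gamma(A)$ for every admissible filter that explains $c$.
\end{enumerate}
\end{theorem}

In particular, the revealed inattention of \citet{MNO12} depends on their family of filters. A larger family explains exactly the same choices and reveals no inattention. Table~\ref{Tab} shows that shortlisting is the only one of the twelve properties that supports both kinds of inference.

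\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Property & Represented by & Some data reveal inattention\\
& attention filters & in every representation\\
\hline
vii) & yes & yes\\
i), iii) & yes & no\\
ii), iv), v), vi), viii), ix), xii) & no & yes\\
x), xi) & no & no\\
\hline
\end{tabular}
\caption{Theorems~\ref{T:attention} and~\ref{T:ignored}, for linear preferences and $k\geq2$ in ix).}\label{Tab}
\end{table}

\section{Identification of unique consideration sets}\label{S:unique}

We now measure how much consideration a model leaves possible.

\begin{definition}
For $c\in\PP$, the \textsl{width} $\omega(c)$ is the largest value of $|\Gamma(A)|$ over all menus $A$ and all filters $\Gamma\in\FF_\PP$ that explain $c$.
\end{definition}

For i), iii), x), and xi), every choice has width $n$ by Theorem~\ref{T:ignored}. List rationality is very different. Let $\log^*n$ be the number of times that $\log_2$ must be applied to $n$ to reach a value of at most $1$.

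\begin{theorem}\label{T:list}
Let $\PP$ be list rationality, and let $c$ be drawn uniformly from the list-rational choices on $n>256$ items. There is an absolute constant $K$ such that the following hold.
\begin{enumerate}[\rm(a)]
\item With probability at least $1-K/n^2$, there is a set $E$ of $n-2\lceil10\log_2n\rceil$ items such that every admissible filter explaining $c$ has $\Gamma(A)=\{c(A)\}$ for all menus $A\subseteq E$.
\item For each integer $t\geq256$, with probability at least $1-K/t$,
\[
|\omega(c)-\log^*n|\leq t.
\]
\end{enumerate}
Both statements remain true under the asymmetric convention.
\end{theorem}

Part (a) covers almost all menus of any size $o(n/\log n)$. On these menus the consideration set is unique, and its minimality follows from the model. Part (b) covers all menus and is two-sided. No representation lets a typical list-rational DM consider much more than $\log^*n$ items, and the largest representation reaches this level. The result is asymptotic, and we have not optimized the constants.

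\section*{Appendix: proofs}

By ranking an item first, we see that $x\in\Gamma(A)$ if and only if some choice explained by $\Gamma$ selects $x$ from $A$. We use this repeatedly.

\pf{Theorem~\ref{T:all}}
(a) The description of the representing families restates Definition~\ref{D:rep}. For $c\in\PP$, the filter $A\mapsto\{c(A)\}$ explains $c$ and no other choice, under either convention. Hence it is admissible, and $\FF_\PP$ represents $\PP$.

(b) Let $\Gamma$ be admissible for i), let $A\subseteq B$, and take $x\in\Gamma(B)\cap A$. Ranking $x$ first gives $x\in\Gamma(A)$. If $y\in\Gamma(A)\setminus\Gamma(B)$, a preference $y,x,\dots$ selects $x$ from $B$ and $y$ from $A$, against Axiom~$\alpha$. So $\Gamma(A)=\Gamma(B)\cap A$. Conversely, under this condition the best item of $\Gamma(B)$ is the best item of $\Gamma(A)$ whenever it lies in $A$.

Now assume the hypothesis of \eqref{W}. If $x\notin\Gamma(A)$, a preference $x,y,\dots$ gives $c(xy)=c(B)=x$ and $c(A)=y$. If $y\notin\Gamma(xy)\cup\Gamma(B)$, a preference $y,x,\dots$ gives the same violation of Weak WARP. Conversely, suppose that \eqref{W} holds and that $\rhd$ produces such a violation. Then $x\in\Gamma(A)$ gives $y\rhd x$, whereas $y\in\Gamma(xy)\cup\Gamma(B)$ gives $x\rhd y$, a contradiction.

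(c) For a choice $c$, let $W_x=\{A:c(A)=x\}$. An \textsl{obstruction} consists of a set $S\subseteq X$ and, for each item $x$, a rule $\tau_x$ that reads $W_x$ and either rejects or returns a subset of $X$. The rules must be computable in time $2^{O(n)}$. A choice \textsl{meets} the obstruction if no rule rejects and the returned sets cover $S$.

\begin{lemma}\label{L:dp}
Given $\Gamma$ and an obstruction, one can decide in time $2^{O(n)}$ whether some choice explained by $\Gamma$ meets it.
\end{lemma}

\begin{proof}
If $U$ is the set of items preferred to $x$, then $W_x$ equals
\[
W(x,U)=\{A: x\in\Gamma(A),\ \Gamma(A)\cap U=\varnothing\}.
\]
Form a directed graph on the $4^n$ pairs $(U,Y)$ of subsets of $X$. For each $x\notin U$ such that $\tau_x$ does not reject $W(x,U)$, draw an arc from $(U,Y)$ to $(U\cup x,\,Y\cup\tau_x(W(x,U)))$. A path from $(\varnothing,\varnothing)$ to a pair $(X,Y)$ with $Y\supseteq S$ lists, from best to worst, a preference whose choice meets the obstruction. Every such preference gives such a path. A graph search decides whether one exists.
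\end{proof}

It now suffices to list, for each property, $2^{O(n)}$ obstructions such that a choice lies outside the property exactly when it meets one of them. We use two kinds.
\begin{enumerate}[(I)]
\item A conjunction of conditions, each about a single $W_x$, is an obstruction with $S=\varnothing$. An observation $c(A)=x$ is such a condition. So an axiom whose violations consist of boundedly many observations needs $2^{O(n)}$ obstructions. This covers Axiom~$\alpha$, Weak WARP, Expansion, and Single Reversal.
\item Let $H=\bigcup_xH_x$ be a relation, where $H_x$ is computed from $W_x$. It has a cycle if and only if there is a nonempty $S$ in which each item has an $H$-successor in $S$. For each nonempty $S$, let $\tau_x$ return the items that have an $H_x$-successor in $S$. These obstructions detect exactly whether $H$ has a cycle.
\end{enumerate}
Kind (I) settles i), ii), iv), viii), x), xi), and xii). For the other properties, define for distinct $x,y$:
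\begin{itemize}
\item $xPy$ if $y$ causes a switch at a menu from which $x$ is chosen;
\item $xRy$ if $x$ beats $y$, and $y$ is chosen from some menu containing $x$;
\item $xFy$ if the equivalence
\begin{equation}\label{E:list}
c(A\cup y)=x\iff c(A)=x\text{ and }c(xy)=x
\end{equation}
fails for some menu $A$ with $x\in A$ and $y\notin A$.
\end{itemize}
The statements $xPy$ and $xFy$ are read from $W_x$, and $xRy$ is read from $W_y$. Hence (I) and (II) apply to the four characterizations below. These are known or are variants of known results \citep{MNO12,CFS13,Yildiz16,AK11}. We prove the last three in the form we need.

\smallskip
\textit{Property iii) holds if and only if $P$ is acyclic.} This is \citet[Lemma~1 and Theorem~3]{MNO12}.

\smallskip
\textit{Property v) holds if and only if Weak WARP holds and $R$ is acyclic.} A filter with Axiom~$\alpha$ satisfies \eqref{W}. For such a filter, $xRy$ gives $y\in\Gamma(xy)$, so $x\rhd y$. Conversely, extend $R$ to a preference and put $\Gamma(A)=\{y\in A:y=c(B)\text{ for some }B\supseteq A\}$. This filter satisfies Axiom~$\alpha$. By Weak WARP, $c(A)$ beats every other $y\in\Gamma(A)$, so $c(A)Ry$.

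\smallskip
\textit{Property vi) holds if and only if $F$ is acyclic.} In a list-rational choice, \eqref{E:list} holds whenever $y$ is listed after $x$, so $F$ is acyclic. Conversely, take a list in which $x$ comes after $y$ whenever $xFy$. If $y$ comes after all items of $A$, then \eqref{E:list} holds for every $x\in A$. This gives $c(A\cup y)=c(\{c(A),y\})$.

\smallskip
\textit{Property vii) holds if and only if Expansion holds and $P\cup R$ is acyclic.} For a partial order $\succ$, the filter $\max(\cdot,\succ)$ is an attention filter and satisfies Axiom~$\alpha$, so $P\cup R\subseteq{\rhd}$. An item undominated in both $A$ and $B$ is undominated in $A\cup B$, and $\max(A\cup B,\succ)\subseteq\max(A,\succ)\cup\max(B,\succ)$. This gives Expansion.

Conversely, extend $P\cup R$ to a preference $\rhd$. Let $a\succ b$ if $a$ beats $b$ and $b\rhd a$. Then $b$ is never chosen in the presence of $a$, since otherwise $aRb$. So $c(A)$ is always undominated. If $a\succ b\succ d$, then $c(abd)=a$, and $b$ causes no switch there because $b\rhd a$. Hence $c(ad)=a$ and $a\succ d$, so $\succ$ is a partial order. Finally, let $x\in A$ with $x\rhd c(A)$. Deleting the other items above $c(A)$ leaves the choice unchanged. In the resulting menu $x$ is best but is not chosen. By Expansion some item $a$ of it beats $x$, and so $a\succ x$.

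\smallskip
\textit{Property ix).} Call a menu \textsl{large} if it has more than $k$ items. The relation ``beats'' must be a linear order that rationalizes $c$ on the other menus. A failure is witnessed by at most three observations, and so is of kind (I). Assume there is no such failure. Call an asymmetric relation $\succ$ \textsl{valid} if, for each large $A$, the set $\max(A,\succ)$ has at most $k$ items, contains $c(A)$, and contains no item that beats $c(A)$. Then ix) holds if and only if a valid relation exists.

Write $yQx$ if $y\neq x$ and $x$ is chosen from no large menu containing $y$. Let $Z$ be the set of items chosen from no large menu. Then $|Z|\leq k$, since otherwise $c(Z)\notin Z$. Every valid relation is contained in $Q$, and it stays valid when enlarged to any asymmetric subrelation of $Q$. We claim that
\begin{equation}\label{E:forced}
x\notin Z,\quad xQy,\quad yQx\quad\Longrightarrow\quad y\succ x\ \text{ for every valid }\succ.
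\end{equation}
Take a large $B$ with $c(B)=x$. The item $z=c(B\cup y)$ is neither $x$ nor $y$. It is undominated in $B$, so $x$ beats $z$. Thus $x$ is dominated in $B\cup y$ but not in $B$, which proves \eqref{E:forced}.

It follows that two items $x,y\notin Z$ with $xQy$ and $yQx$ rule out ix). This is an obstruction of kind (I). Suppose there is no such pair. For each tournament $T$ on $Z$, define
\[
y\succ_Tx\iff
\begin{cases}
yQx&\text{if }x\notin Z,\\
\text{not }xQy&\text{if }x\in Z,\ y\notin Z,\\
yTx&\text{if }x,y\in Z.
\end{cases}
\]
Each $\succ_T$ is an asymmetric subrelation of $Q$. By \eqref{E:forced}, each valid relation is contained in some $\succ_T$. So ix) fails if and only if every $T$ has a witness: a large menu $A$ with either $k+1$ items undominated under $\succ_T$, or an undominated item that beats $c(A)$.

Fix $Z$ and, for each of its at most $2^{k^2}$ tournaments, a witness menu, its chosen item, and the undominated items involved. There are $2^{O(n)}$ ways to do so. Once these are fixed, membership of an item in $Z$, each observation, and each statement ``not $y\succ_Tx$'' concerns at most one of the families $W_z$. These obstructions are therefore of kind (I). \qed

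\pf{Lemma~\ref{L:switch}}
Under an attention filter, deleting an unconsidered item changes no choice. Conversely, suppose the stated condition holds and $x\in A\setminus\Gamma(A)$. Every choice explained by $\Gamma$ has $c(A)=c(A\setminus x)$. By the opening observation of the Appendix, $\Gamma(A)=\Gamma(A\setminus x)$. \qed

\pf{Lemma~\ref{L:triple}}
Under vi) and vii), an item that beats the other two members of a triple is chosen from it. Name the items so that $v$ beats $u$; then $u$ beats $w$. Let $\succ$ be the relation through which $\Gamma$ explains $c$, and suppose that $u\in\Gamma(uv)$. Since also $u\in\Gamma(uw)$, a preference with $u$ first selects $u$ from both pairs. By admissibility, $u\in\Gamma(uvw)$.

As $c(uvw)=w$, we do not have $u\succ w$. Hence $c(uw)=u$ forces $\Gamma(uw)=\{u\}$. Now a preference $w,u,\dots$ selects $u$ from both pairs and $w$ from the triple. This contradicts admissibility. \qed

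\medskip
We shall also use the following fact: \textit{a list-rational choice selects the last member of every cyclic triple.} Indeed, that member beats the winner of the first two.

\pf{Theorem~\ref{T:attention}}
The families that define i), iii), and vii) consist of attention filters. We exclude the other properties in three steps.

\smallskip
\textit{Property vi).} Take the list $1,2,3,4$. Let $i+1$ beat $i$, and let the earlier item win each of the other three pairs. The resulting choice has
\[
c(123)=3,\qquad c(234)=c(1234)=4,\qquad c(134)=1.
\]
Suppose an admissible attention filter $\Gamma$ explains $c$ through $\rhd$. The triples $123$ and $234$ are cyclic, so Lemma~\ref{L:triple} gives $\Gamma(12)=\{2\}$ and $\Gamma(23)=\{3\}$. Item $2$ causes a switch at $1234$, so $4\rhd2$. Since $c(24)=2$, we get $\Gamma(24)=\{2\}$.

Let $c'$ be the choice produced by $\Gamma$ and the preference $4,2,1,3$. Then $c'(13)=1$ and $c'(34)=4$, so both triples remain cyclic. Item $2$ causes a switch of $c$ at $123$, so $2\in\Gamma(123)$ and $c'(123)=2$. Also $c'(234)=c'(1234)=4$. In any list for $c'$, item $2$ therefore follows $1$ and $3$, and item $4$ follows $2$. But then $c'(1234)=c'(24)=2$, a contradiction.

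\smallskip
\textit{Properties x) and xi).} Let $X=\{r,x,y,z\}$, in decreasing order of conspicuity. Use the ranking $z,x,y,r$ on menus containing $r$, and the ranking $y,z,x$ on the other menus containing $x$. Put $c(yz)=z$. Suppose an attention filter $\Gamma$ explains $c$ through $\rhd$. Since $c(xyz)=y$ and $c(yz)=z$, we have $y\rhd x$. Since $c(rxy)=x$ and $c(xy)=y$, it follows that $\Gamma(rxy)=\{r,x\}$.

Rank $y$ and $z$ on top, in their $\rhd$-order, followed by $r$ and then $x$. The resulting choice $c'$ agrees with $c$ wherever $c$ selects $y$ or $z$. Hence
\[
c'(X)=z,\qquad c'(xyz)=y,\qquad c'(rxy)=r,\qquad c'(ry)=y.
\]
So $r$ causes a switch at $X$, and $x$ causes one at $rxy$. Single Reversal fails, and $\Gamma$ is not admissible.

\smallskip
\textit{The remaining properties.} The filter in ix) satisfies Axiom~$\alpha$. So ix) is contained in v), which is contained in the Weak WARP class. It suffices to find a choice in ix) that no attention filter explains.

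Let $X=\{a,b,y,z,x\}\cup D$, where $D$ has $k-1$ further items. Obtain $\succ$ from a linear order $a,b,y,z,x,\dots$ by deleting the single pair $(a,y)$. Every menu then has one or two undominated items. Let $c_k$ be the choice in ix) given by $\succ$ and a preference $x,y,b,a,z,\dots$. For $D'\subset D$ with $k-2$ items,
\[
c_k(D'\cup aby)=a,\quad c_k(D'\cup ab)=b,\quad
c_k(D'\cup ayx)=y,\quad c_k(D'\cup yx)=x.
\]
Thus $aPy$ and $yPa$, so $c_k$ is not in iii). \qed

\pf{Theorem~\ref{T:ignored}}
(a) For i), take the identity filter. For x) and xi), let $r$ be the most conspicuous item of $A$. Put $\Gamma(B)=B$ if $r$ is the most conspicuous item of $B$, and $\Gamma(B)=\{c(B)\}$ otherwise. This filter explains $c$ through the order attached to $r$. Any other preference only replaces that order, so $\Gamma$ is admissible.

For iii), let $\rhd$ extend the relation $P$ of $c$. Put $a=c(A)$ and $H=\{x:x\rhd a\}$, and define
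\[
\Gamma(B)=
\begin{cases}
\{c(B)\}&\text{if }c(B)\rhd a,\\
B&\text{if }c(B)=a,\\
\{c(B)\}\cup\{z\in B:c(B)\rhd z\}&\text{if }a\rhd c(B).
\end{cases}
\]
Then $\Gamma(A)=A$, and $\Gamma$ explains $c$ through the preference obtained from $\rhd$ by moving $H$ to the bottom.

Let $c'$ be produced by $\Gamma$ and any preference $\rhd'$. Let $\rhd''$ rank $H$ on top, ordered by $\rhd$, and the other items below it, ordered by $\rhd'$. Suppose that $z$ causes a switch of $c'$ at $B$. We show that $c'(B)\rhd''z$.

If $z\rhd c(B)$, then $c(B\setminus z)=c(B)$ and $\Gamma(B\setminus z)=\Gamma(B)\setminus z$, which excludes the switch. So $z=c(B)$ or $c(B)\rhd z$. If $c(B)\in H$, then $c'(B)=c(B)\rhd z$, and hence $c'(B)\rhd''z$. Otherwise $z\in\Gamma(B)\setminus H$, so $c'(B)\rhd'z$, and again $c'(B)\rhd''z$. The relation $P$ of $c'$ is therefore acyclic, and $c'$ is in iii).

(b) Take three items, the partial order consisting of $v\succ u$ alone, and the preference $u,w,v$. This shortlisting has a cyclic triple from which $w$ is chosen. It is also list rational, with $w$ last. Lemma~\ref{L:triple} settles vi) and vii).

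The other six properties contain the choice $c_k$ constructed above, and their admissible filters satisfy \eqref{W}. Put $A_1=D\cup zx$ and $A_2=A_1\cup ay$. Then
\[
c_k(A_1)=z,\quad c_k(A_2)=y,\quad c_k(X)=a,\quad c_k(xy)=c_k(xz)=x,\quad c_k(az)=a.
\]
Let $\Gamma$ satisfy \eqref{W} and explain $c_k$ through $\rhd$. Suppose that $x\in\Gamma(X)$, and apply \eqref{W} three times.
\begin{enumerate}[1.]
\item For $x,y\in A_2\subseteq X$, it gives $x\in\Gamma(A_2)$. So $y\rhd x$ and $y\notin\Gamma(xy)$. It then gives $y\in\Gamma(X)$, so $a\rhd y$.
\item For $x,z\in A_1\subseteq A_2$, it gives $x\in\Gamma(A_1)$. So $z\rhd x$ and $z\notin\Gamma(xz)$. It then gives $z\in\Gamma(A_2)$.
\item For $a,z\in A_2\subseteq X$, it gives $a\in\Gamma(A_2)$. So $y\rhd a$.
\end{enumerate}
Steps 1 and 3 conflict. Hence $x\notin\Gamma(X)$. \qed

\pf{Theorem~\ref{T:list}}
The main step is a deterministic lemma. It shows that the comparisons with a few late items prevent the DM from ever considering two early items together.

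\begin{lemma}\label{L:rigid}
Let $c$ be list rational. Let $E$ and $M$ be disjoint sets, with all of $E$ listed before all of $M$. Assume that:
\begin{enumerate}[\rm(R1)]
\item any two items of $E\cup M$ form a cyclic triple with some item listed after both;
\item for all $x\in M$ and $u\in(E\cup M)\setminus x$, some $v\in E$ makes $\{u,v,x\}$ cyclic;
\item for all distinct $a,b\in E\cup M$, some $x\in M\setminus\{a,b\}$ beats $a$ and is beaten by $b$.
\end{enumerate}
If $\Gamma$ is admissible for {\rm vi)} and explains $c$, possibly through an asymmetric relation, then $|\Gamma(A)\cap E|\leq1$ for every menu $A$.
\end{lemma}

\begin{proof}
By (R1) and Lemma~\ref{L:triple}, $\Gamma$ is single-valued on pairs in $E\cup M$. So every preference produces a list-rational choice that agrees with $c$ on these pairs. Call this choice \textsl{good} if it selects $x$ from every cyclic triple $\{u,v,x\}$ with $u,v\in E$ and $x\in M$. By (R2), every list for a good choice places all of $E$ before all of $M$.

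We first show that every preference produces a good choice. In the triples just described, $x=c(uvx)\in\Gamma(uvx)$. So a preference that ranks $M$ above $E$ produces a good choice. It remains to show that goodness survives the exchange of two adjacent items.

Let $c_1$ be good and be produced by a preference with $a$ immediately above $b$. Let $c_2$ result from exchanging them. The two choices can differ at $B$ only if $c_1(B)=a$ and $c_2(B)=b$. In particular,
\begin{equation}\label{E:same}
\text{an item other than $a,b$ is chosen from the same menus by $c_1$ and $c_2$.}
\end{equation}
Fix lists $L_1$ and $L_2$ for these choices. Suppose $c_2$ is not good. Then $a\in M$, $b\in E$, and there is a cyclic triple $\{a,b,v\}$ with $v\in E$, $c_1(abv)=a$, and $c_2(abv)=b$. Take $x$ as in (R3).

By (R2) and \eqref{E:same}, $x$ follows all of $E$ in both lists. In $L_2$, item $b$ follows $a$, so $x$ follows $a$ as well. By (R2), there is $v'\in E$ such that $\{a,v',x\}$ is cyclic. Since $x$ is its last member in $L_2$, we have $c_2(av'x)=x$. By \eqref{E:same}, $c_1(av'x)=x$, so $x$ also follows $a$ in $L_1$. Thus $x$ is the last member of $\{a,b,v,x\}$ in both lists, and
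\[
c_1(abvx)=c_1(ax)=x,\qquad c_2(abvx)=c_2(bx)=b.
\]
This contradicts \eqref{E:same}. Hence every preference produces a good choice.

Now suppose that $a,b\in\Gamma(A)\cap E$ are distinct. Let $c_1$ and $c_2$ be produced by preferences $a,b,\dots$ and $b,a,\dots$, so that $c_1(A)=a$ and $c_2(A)=b$. Take $x$ as in (R3). It follows all of $E$ in the lists of both choices. Since $b$ beats $x$, we have $c_2(A\cup x)=b$. Hence $b\in\Gamma(A\cup x)$ and $c_1(A\cup x)\in\{a,b\}$. But in the scan of $A\cup x$ for $c_1$, the current item is $a$ when $x$ is reached, and $x$ replaces it. So $c_1(A\cup x)$ is $x$ or a later item, and it is not in $E$. This is a contradiction.
\end{proof}

A list and a tournament determine a list-rational choice. In Steps 1 and 2 we fix the list and decide each pair by an independent fair coin. Step 3 passes to the uniform distribution on choices.

\smallskip
\textit{Step 1: the upper bound.} For $256<m\leq n$, let $\ell=\ell(m)=\lceil10\log_2m\rceil$, and note that $m\geq3\ell+1$. Split the last $m$ items into consecutive blocks $E$, $M$, $L$ of sizes $m-2\ell$, $\ell$, $\ell$.

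Each of (R1)--(R3) has at most $m^2$ instances. Each instance has at least $\ell-2$ candidates for the required item, taken from $L$, $E$, and $M$ respectively. Given the comparison within the pair concerned, the candidates succeed independently with probability $1/4$. Since $(3/4)^{10}<1/16$, the probability that some instance fails is at most
\[
3m^2(3/4)^{\ell-2}\leq6/m^2.
\]
Taking $m=n$, Lemma~\ref{L:rigid} gives the conclusion of (a) with probability at least $1-6/n^2$.

Put $m_0=n$, and $m_{j+1}=2\ell(m_j)$ as long as $m_j>t$. This sequence is strictly decreasing. Let $J$ be the first index with $m_J\leq t$. The blocks $E$ obtained from $m_0,\dots,m_{J-1}$ cover all but the last $m_J$ items. Lemma~\ref{L:rigid} applies to all these blocks, except with probability at most $\sum_{m>t}6/m^2\leq6/t$. When it does, $\omega(c)\leq J+t$.

To bound $J$, put $y_0=n$ and $y_{j+1}=\log_2y_j$. We claim that $m_j\leq40\max\{y_j,6\}$ for $j\leq J$. This is clear for $j=0$. If it holds for some $j<J$, then $m_j>256$ forces $y_j>6$, and
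\[
m_{j+1}\leq20\log_2(40y_j)+2\leq20y_{j+1}+109\leq40\max\{y_{j+1},6\}.
\]
In particular $y_j>6$ for all $j<J$, so $J\leq\log^*n$.

\smallskip
\textit{Step 2: the lower bound.} Call a set $V$ \textsl{coherent} if later members of $V$ beat earlier ones, and each $w\notin V$ beats either all or none of the members of $V$ listed before it. We claim that $\omega(c)\geq|V|$ for every coherent $V$.

Define $\Gamma(A)$ by scanning $A$ while holding a set of items, starting with the first item alone. If the held set lies in $V$ and the next item is in $V$, add that item. Otherwise, the next item replaces the held set if it beats its members, and is discarded if it does not. The held set is always a singleton or a subset of $V$, so coherence makes this rule unambiguous. Let $\Gamma(A)$ be the final set.

Given a preference $\rhd$, change the tournament inside $V$ to agree with $\rhd$. By induction along the list, the current item of the ordinary scan for this tournament is the $\rhd$-best item of the held set. Hence $\Gamma$ is admissible. It explains $c$ through any preference that ranks later members of $V$ higher, and $\Gamma(V)=V$. This proves the claim.

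To find a large coherent set, extend the list and the random tournament indefinitely backwards. Let $v_1$ be the last item. Let $v_{i+1}$ be the latest item before $v_i$ that is beaten by $v_i$ and compares with every item after $v_i$ as $v_i$ does. By induction, each set $\{v_1,\dots,v_q\}$ is coherent.

Let $d_i\geq i$ be the position of $v_i$ counted from the end. Reveal the items backwards, each with its comparisons to all later items. Once $v_i$ is found, each new item qualifies as $v_{i+1}$ with probability $2^{-d_i}$. So $d_{i+1}-d_i$ has conditional mean $2^{d_i}$. By Markov's inequality, it exceeds $t4^{d_i}$ with probability at most $2^{-i}/t$. With probability at least $1-1/t$, we therefore have $d_{i+1}\leq2t4^{d_i}$ for all $i$.

Put $e_1=t$ and $e_{i+1}=2^{e_i}$. On this event, $4d_i\leq e_i$ for all $i$. Indeed, $d_1=1$, and since $8t\leq2^{t/2}$, induction gives
\[
4d_{i+1}\leq8t\,2^{e_i/2}\leq2^{e_i}.
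\]
Let $q=\log^*n-\log^*t$. If $q\geq1$, then $\log^*e_q=\log^*n-1$. So $d_q<n$, and $v_1,\dots,v_q$ belong to the original list. Thus $\omega(c)\geq q\geq\log^*n-t$. If $q\leq0$, this bound is trivial.

\smallskip
\textit{Step 3: the uniform distribution.} There are $N=n!\,2^{\binom n2}$ pairs consisting of a list and a tournament. Choose an absolute integer constant $h\geq2$ with $\sum_{j>h}j(3/4)^{j-2}\leq1/2$.

Number the items along the list. For $i<j$, the probability that no other item before $j$ forms a cyclic triple with $i$ and $j$ is $(3/4)^{j-2}$. So for at least $N/2$ of the pairs, such a triple exists whenever $i<j$ and $j>h$. In that case the choice determines the list up to the order of its first $h$ items. The choice always determines the tournament. Hence there are at least $N/(2\cdot h!)$ list-rational choices.

A set of choices that has probability $p$ under a random list and tournament has at most $pN$ members. Its uniform probability is thus at most $2\cdot h!\cdot p$. Both (a) and (b) follow with $K=14\cdot h!$.

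\smallskip
\textit{Step 4: the asymmetric convention.} A filter admissible under this convention is admissible in the sense of Definition~\ref{D:rep}, and Lemma~\ref{L:rigid} allows asymmetric explanations. So the upper bounds are unchanged.

The filter of Step 2 has $\Gamma(A)=A$ for all menus $A\subseteq V$. An asymmetric relation with a unique undominated item in each of these menus is a linear order on $V$. All other values of $\Gamma$ are singletons or subsets of $V$. So asymmetric relations produce no new choices from this filter, and the lower bound is unchanged too. \qed

\end{document}
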